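\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\MIR}{\mathrm{MIR}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Confounding under an Information Constraint:\\
\large Bounded Correlated Random Coefficients Are Identified\\ without Instruments up to Two Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

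\begin{document}
\maketitle

\begin{abstract}
This paper shows that a mutual information restriction can identify causal effects when treatment is confounded and no instrument is available. Treatment is scalar and continuous, and potential outcomes consist of an unknown common curve plus a bounded random intercept and slope. The restriction says that, given the marginal distributions, these coefficients carry no more information about treatment than their covariances with finitely many powers of treatment make necessary. Neither the covariances nor their number needs to be known. Under overlap, we prove that at most two joint distributions of treatment and potential outcomes are compatible with the data. The bound is attained. The solution is unique unless the convex hull of the coefficient support has a reflection symmetry, and a single sign restriction always restores uniqueness. For the linear model with sub-Gaussian coefficients and log-bilinear selection, under the same sign restriction, identification fails exactly when some potential outcome is normal and independent of the slope given treatment. Under logit selection on the outcome itself, average marginal effects are identified with bounded polynomial heterogeneity of any unknown degree.
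\end{abstract}
\noindent{\footnotesize\textsc{Keywords:} Mutual information, selection on unobservables, correlated random coefficients, identification without instruments, rational inattention, exponential Radon transform.}
\newpage

\section{Introduction}
Unconfoundedness sets the information shared by treatment and latent outcome heterogeneity to zero. \citet{Breunig2026} proposes to replace it by an information inequality that allows selection on unobservables. He finds that covariate relevance turns his inequality back into unconfoundedness, so that the restriction identifies a causal effect by removing the relevant confounding. This paper asks whether an information inequality can identify causal effects while confounding is present and of unknown size. We give an affirmative answer for the correlated random coefficient model.

The potential outcome at treatment level $d$ is $g(d)+A+Bd$. In a study of the returns to training, $g$ is a common response curve, $A$ is baseline earning ability, and $B$ is the individual return. Both $A$ and $B$ may be related to the chosen amount of training $D$. We take their covariances with $D,D^2,\ldots,D^m$ as given, whatever they are, and require that the mutual information between $(A,B)$ and $D$ be as small as these covariances and the marginal distributions permit. We call this the minimal information restriction (MIR) of order $m$. Order zero is unconfoundedness. Every positive order allows both ability bias and selection on gains. The restriction holds, for instance, when rationally inattentive individuals choose treatment to maximize their outcome net of costs.

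Our main result concerns a continuous scalar treatment and bounded coefficients satisfying overlap. The curve $g$ and the distribution of $(A,B)$ are nonparametric, and MIR holds at some finite but unknown order. We prove that the distribution of outcome and treatment is then compatible with \emph{at most two} joint distributions of treatment and all potential outcomes. No instrument, proxy, repeated observation, or covariate is used. A second solution requires a reflection symmetry of the convex hull of the support of $(A,B)$, and it reverses the direction of selection in a sense we make precise. Apart from this case, the data determine the average dose--response function, the distribution of individual effects, and the amount of confounding. Examples show that two solutions can occur, and that a continuum can occur if either the finite order or boundedness is dropped.

We give two extensions. The first replaces boundedness by sub-Gaussian tails in the linear model of order one. Given the sign of selection on the intercept, it provides a necessary and sufficient condition for identification, with a normality exception of the kind found by \citet{Reiersol1950}. The second allows individual responses to differ by bounded random polynomials of unknown degree, and identifies average marginal effects under logit selection on the outcome itself.\\

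\textit{Related Literature:}
We follow \citet{Breunig2026} in stating the assumption as an information inequality and translating it into a factorization of the assignment mechanism. His outcome equation is unrestricted, whereas ours is not. Correlated random coefficient models are usually identified through instruments \citep{HeckmanVytlacil1998,Card2001,FlorensEtAl2008,MastenTorgovitsky2016} or panel data \citep{GrahamPowell2012,BotosaruPowell2026}. With an exogenous regressor, one cross section identifies the coefficient distribution \citep{BeranHall1992,HoderleinEtAl2010}.

Without instruments, a constant coefficient on an endogenous regressor can be studied through heteroskedasticity \citep{Lewbel2012}, independent non-normal factors \citep{LewbelEtAl2024}, nonlinear transformations \citep{BreitungEtAl2024}, or distributional shifts \citep{TianZhi2026}. \citet{ParkGupta2012} also treat endogenous slopes, using a Gaussian copula and normal errors. The closest specification we know is that of \citet{QianXie2024}, who combine an odds-ratio model for the endogenous regressor with a parametric outcome distribution. Here the response curve, the joint distribution of intercept and slope, and the order of the selection model are all unknown.

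The exponential form of minimum-information distributions is due to \citet{Csiszar1975}; see \citet{MeeuwissenBedford1997} and \citet{SeiYano2024} for dependence models built on it. Theorem \ref{thm:fact} is a version of these results, and we claim no novelty for it. Our identification problem is an instance of recovering both source and attenuation from an exponential Radon transform. \citet{Hertle1988} and \citet{Solmon1995} solve that problem for a single unknown attenuation constant, with radial sources as the exception. \citet{KuchmentShneiberg1994} invert the transform for a known attenuation that depends on direction, and \citet{Stefanov2014} studies unknown spatially varying attenuation. In our problem the attenuation is unknown and depends on direction, and each projection is also shifted by the unknown amount $g(d)$.\\

Section \ref{sec:model} states the model and the restriction. Section \ref{sec:main} contains the identification theorem and shows that it is sharp. Section \ref{sec:ext} presents the extensions. Proofs are in Appendix \ref{app}.

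\section{Setup and the Minimal Information Restriction}\label{sec:model}
We first describe the outcome model and then give selection mechanisms that satisfy the restriction.

\subsection{Setup}
The treatment $D$ takes values in a bounded open interval $\mathcal D$ and has a positive density there. Potential outcomes are
\begin{align}\label{mod}
Y_d=g(d)+A+Bd=g(d)+U^\top T(d),\qquad U=(A,B)^\top,\quad T(d)=(1,d)^\top,
\end{align}
where $g$ is an unknown continuous function. We observe $D$ and $Y=Y_D$. If covariates are available, the assumptions and identification results can be read conditionally on each covariate value. Covariates play no other role, so we suppress them.

A \emph{structure} is a joint distribution of $(\{Y_d\}_{d\in\mathcal D},D)$ of the form \eqref{mod}. Moving an affine function from $g$ into $U^\top T$ does not change the structure. Two structures are \emph{observationally equivalent} if they imply the same distribution of $(Y,D)$. A structure is \emph{point identified} in a class if no other member of the class is observationally equivalent to it.

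\begin{assumption}[Boundedness and Overlap]\label{A:overlap}
The vector $U$ is bounded. The distribution of $(U,D)$ has a density $\pi$ with respect to the product of its marginal distributions, and $\pi$ is bounded above and away from zero.
\end{assumption}
None of the bounds needs to be known. The distribution of $U$ may be discrete, continuous, or concentrated on a line.

\subsection{Minimal Information}
The mutual information between $U$ and $D$ is $I(U;D)=\E[\log\pi(U,D)]$. For an integer $m\geq0$, call a pair $(U^*,D^*)$ \emph{admissible} if $U^*$ is distributed as $U$, $D^*$ is distributed as $D$, and $\E[U^*(D^*)^j]=\E[UD^j]$ for $j=1,\ldots,m$. We impose
\begin{align*}
\MIR(m):\quad I(U;D)\leq I(U^*;D^*)\quad\text{for every admissible }(U^*,D^*).
\end{align*}
In words:
\begin{center}
\textit{Latent heterogeneity reveals only as much about treatment\\ as its covariances with $D,\ldots,D^m$ force it to reveal.}
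\end{center}
The restriction becomes weaker as $m$ increases, since fewer pairs are admissible.

\begin{example}[Unconfoundedness]
For $m=0$, an independent pair is admissible. Hence $\MIR(0)$ is equivalent to $U\indep D$.
\end{example}

\begin{example}[Rational inattention]\label{ex:ri}
Suppose that treatment $d$ costs $c_0(d)+c(d)^\top U$, where $c_0$ is any bounded measurable function and $c$ is a vector of polynomials of degree at most $m$, with $m\geq1$. As in \citet{Sims2003} and \citet{MatejkaMcKay2015}, individuals choose the distribution of $D$ given $U$ to maximize
\begin{align*}
\E\bigl[Y_D-c_0(D)-c(D)^\top U\bigr]-\lambda I(U;D),\qquad\lambda>0.
\end{align*}
The expectation is the same for all admissible pairs, so every optimal choice satisfies $\MIR(m)$. Individuals select on their returns and, through costs, on their ability.
\end{example}

\begin{example}[Exponential-family assignment]
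Let $D$ given $U$ be a normal variable with constant variance and mean affine in $U$, truncated to $\mathcal D$. Theorem \ref{thm:fact} below shows that $\MIR(1)$ holds for bounded $U$. Under Assumption \ref{A:overlap}, the same is true for any base density tilted by $\exp\{d(\gamma A+\theta B)\}$.
\end{example}

\section{Characterization and Implications of MIR}\label{sec:main}
This section translates the restriction into a statement about assignment and then determines what the data reveal under it.

\subsection{Factorization of the Assignment Mechanism}
\begin{theorem}\label{thm:fact}
Under Assumption \ref{A:overlap}, $\MIR(m)$ holds if and only if there are positive measurable functions $\phi$ and $h$ and a polynomial map $\tau=(\tau_1,\tau_2)^\top$ of degree at most $m$, with $\tau(0)=0$, such that almost everywhere
\begin{align*}
f_{D\mid U}(d\mid u)=\phi(u)\,h(d)\exp\{\tau(d)^\top u\}.
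\end{align*}
\end{theorem}

Let $\nu$ be the probability measure proportional to $\phi(u)\P(U\in du)$. Write $M(t)=\int e^{t^\top u}\nu(du)$ and, for real $t$, $K(t)=\log M(t)$. Bayes' rule turns the factorization into
\begin{align}\label{eq:tilt}
\P(U\in du\mid D=d)=\exp\{\tau(d)^\top u-K(\tau(d))\}\,\nu(du).
\end{align}
Conversely, any compactly supported $\nu$ and any polynomial $\tau$ define, through \eqref{eq:tilt}, a distribution satisfying Assumption \ref{A:overlap} and MIR. A constant term in $\tau$ can be absorbed into $\nu$.

Let $\mathcal C$ be the convex hull of the support of $U$. Selection bias is governed by $\E[U\mid D=d]=\nabla K(\tau(d))$. If $\mathcal C$ has an interior, then $\nabla K$ maps $\R^2$ homeomorphically onto it. By the Weierstrass theorem, every continuous curve from the closure of $\mathcal D$ into this interior is therefore a uniform limit of bias functions allowed by MIR. The regression
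\begin{align*}
\E[Y\mid D=d]=g(d)+T(d)^\top\nabla K(\tau(d))
\end{align*}
is thus the sum of an unrestricted causal curve and a flexible bias term, and it cannot separate the two.

\subsection{Identification under Confounding}
Let $\mathcal S$ be the class of structures that satisfy Assumption \ref{A:overlap} and $\MIR(m)$ for some finite $m$, which may differ across structures. Since $\tau(0)=0$, the function
\begin{align*}
r(d)=\tau_1(d)-\tau_2(d)/d
\end{align*}
is a polynomial. If it is nonconstant, we call the sign of its leading coefficient the \emph{direction of selection}. For $m=1$ we have $\tau(d)=(\gamma d,\theta d)^\top$ and $r(d)=\gamma d-\theta$. The direction then records whether, among individuals with the same return, those of higher ability take more or less treatment.

We call $\mathcal C$ \emph{symmetric} if it has an interior and the midpoints of its sections $\{a:(a,b)\in\mathcal C\}$ are an affine function of $b$. Ellipses and products of two intervals are symmetric. A triangle with no side parallel to the $a$-axis is not.

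\begin{theorem}\label{thm:main}
Every distribution of $(Y,D)$ is generated by at most two structures in $\mathcal S$. If two distinct structures in $\mathcal S$ are observationally equivalent, then
\begin{enumerate}
\item[(i)] the set $\mathcal C$ is symmetric in both, and
\item[(ii)] their polynomials $r$ are nonconstant, have the same degree, and have leading coefficients that sum to zero.
\end{enumerate}
In particular, a structure is point identified in $\mathcal S$ if $\mathcal C$ is not symmetric or if $r$ is constant. In all remaining cases it is point identified once the direction of selection is given.
\end{theorem}

Point identification of the structure delivers $\E[Y_d]$, the distribution of $Y_d-Y_{d'}$, the effects within every treatment group, and the amount of confounding $I(U;D)$. There is no relevance or completeness condition. Constant effects are covered, because $\mathcal C$ then has no interior. Selection on returns alone, $\tau(d)=(0,\theta d)^\top$, is also covered, because $r$ is then constant.

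To see where the identifying power comes from, note that \eqref{eq:tilt} gives
\begin{align}\label{eq:mgf}
\E[e^{sY}\mid D=d]=e^{sg(d)}\,\frac{M(\tau(d)+sT(d))}{M(\tau(d))}.
\end{align}
Each treatment level reveals the same function $M$ along one line, up to an exponential factor. The direction of the line is known, and its position is determined by selection. Any two of the lines cross, and they must report the same value of $M$ at the crossing. In tomography such equalities are known as range conditions \citep{AguilarEtAl1996}. For $m=1$, they say that $\Psi(d,d')=\log\E[e^{(\gamma d'-\theta)(Y-g(d))}\mid D=d]$ satisfies
\begin{align*}
\Psi(d,d')+\Psi(d',d'')+\Psi(d'',d)=\Psi(d',d)+\Psi(d'',d')+\Psi(d,d'')
\end{align*}
for all triples of treatment levels.

The difficulty is to exclude a second arrangement of lines that fits a different $M$ and a different $g$. The proof continues \eqref{eq:mgf} to complex $d$. Every resulting complex line contains a real point, at which $M$ is positive. This fact and boundedness determine $g$, up to the affine normalization, and the set $\mathcal C$. A second structure then yields a way of moving points of $\C^2$ along which the change in $|M|$ is known. Comparing that change with the growth of $M$ leaves only a reflection of $\mathcal C$.

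An unconfounded structure has $r=0$. The theorem therefore has the following immediate consequence.

\begin{corollary}\label{cor:uc}
A structure in $\mathcal S$ satisfies $U\indep D$ if and only if its distribution of $(Y,D)$ can be generated by some model \eqref{mod} with bounded coefficients independent of treatment.
\end{corollary}

Within $\mathcal S$, unconfoundedness is thus a property of the observed distribution. The next two examples show that Theorem \ref{thm:main} is sharp. Both adapt the radial counterexamples from tomography.

\begin{example}[Two solutions]\label{ex:two}
Let $g=0$ and let $U$ given $D=d$ have density proportional to $\exp\{\gamma(da-b)\}$ on the unit disc, with $\gamma\neq0$. Then $\MIR(1)$ holds. Reflection in the line spanned by $T(d)$ preserves the disc and $a+bd$, and it changes the sign of $da-b$. Hence $\gamma$ and $-\gamma$ are observationally equivalent. Since $\E[U\mid D=d]$ is a positive multiple of $\gamma(d,-1)^\top$, the two average effects $\E[B]$ have opposite signs.
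\end{example}

\begin{example}[Infinite order]\label{ex:inf}
Let $g=0$. Given $D=d$, let $V$ have density proportional to
\begin{align*}
\exp\bigl\{(\cos\alpha)(dv_1-v_2)/\sqrt{1+d^2}+(\sin\alpha)v_3\bigr\}
\end{align*}
on the unit sphere of $\R^3$, and set $U=(V_1,V_2)^\top$. Assumption \ref{A:overlap} and \eqref{eq:tilt} hold, with $\tau$ analytic but, for $\cos\alpha\neq0$, not polynomial. The tilting vector has length one and is orthogonal to $(1,d,0)$. Rotating about this axis shows that the distribution of $(Y,D)$ does not depend on $\alpha$. Yet $\E[B]$ is a nonzero multiple of $\cos\alpha$, so it ranges over an interval.
\end{example}

\begin{remark}[Outcome noise]
The observed outcome need not be bounded. Suppose that $Y=Y_D+\varepsilon$ and that, given $D$, the noise $\varepsilon$ is independent of $U$, has mean zero and all exponential moments, and is infinitely divisible. Normal noise with an unknown variance function is an example. Such noise has an entire moment generating function without zeros. The data therefore determine the complex zeros of $s\mapsto\E[e^{sY_D}\mid D=d]$, together with its value and derivative at zero. Since this function has order at most one, Hadamard's factorization theorem determines it, and Theorem \ref{thm:main} applies unchanged.
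\end{remark}

Because identification holds across all orders at once, consistent estimation does not require knowledge of $m$. Let $\Theta_k$ contain the triples $\vartheta=(g,\nu,\tau)$ for which the supremum norm and Lipschitz constant of $g$, the norm of every point in the support of $\nu$, and the degree and absolute coefficients of $\tau$ are at most $k$. Let $\varphi_\vartheta(s,d)$ be the implied characteristic function of $Y$ given $D=d$. For an i.i.d.\ sample, define
\begin{align*}
Q_n(\vartheta)=\int_{[0,1]^2}\Bigl|\frac1n\sum_{j=1}^n\bigl(e^{\mathrm isY_j}-\varphi_\vartheta(s,D_j)\bigr)e^{\mathrm ivD_j}\Bigr|^2ds\,dv.
\end{align*}
Let $\widehat\vartheta$ minimize $Q_n$ over the first $\Theta_k$ on which the minimum is at most $n^{-1/2}$, and choose it arbitrarily if there is no such $k$.

\begin{corollary}\label{cor:est}
Suppose that $Y=Y_D$, that the structure is point identified in $\mathcal S$, and that $g$ is Lipschitz. Then, for each $d\in\mathcal D$, $\widehat g(d)+n^{-1}\sum_jT(d)^\top\nabla\widehat K(\widehat\tau(D_j))$ converges in probability to $\E[Y_d]$.
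\end{corollary}

\section{Extensions}\label{sec:ext}
We now relax boundedness and the dimension of heterogeneity, in each case for a narrower class of selection mechanisms.

\subsection{Unbounded Coefficients}
Let $\mathcal S_1$ be the class of linear structures $Y_d=A+Bd$ that satisfy \eqref{eq:tilt} with
\begin{align*}
\tau(d)=(\gamma d,\theta d)^\top,\qquad\gamma\geq0,\qquad\theta\in\R,\qquad\int e^{c\|u\|^2}\nu(du)<\infty\ \text{ for some }c>0.
\end{align*}
This is the factorization of order one with sub-Gaussian tails and a given direction of selection. Assumption \ref{A:overlap} is not imposed.

\begin{theorem}\label{thm:gauss}
A structure in $\mathcal S_1$ fails to be point identified in $\mathcal S_1$ if and only if there is a $d_0\in\R$ such that, conditional on $D$, the variable $A+Bd_0$ is nondegenerate normal and independent of $B$. In that case, the identified set for $\E[B]$ contains a half-line.
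\end{theorem}

With constant effects, the exception reduces to normality of $A$ given $D$, in parallel with \citet{Reiersol1950}. With heterogeneous effects, non-normality of $U$ is not enough, since $B$ may have any sub-Gaussian distribution in the exceptional case. The theorem also shows that boundedness cannot simply be deleted from Theorem \ref{thm:main}.

\subsection{Polynomial Heterogeneity}
Now let $Y_d=g(d)+\sum_{j=0}^pU_jd^j$, where $g$ is continuously differentiable, $U=(U_0,\ldots,U_p)^\top$ is bounded, and $p$ is finite but unknown. Suppose that, for an unknown $\theta\in\R$ and an unknown probability measure $\nu$,
\begin{align}\label{eq:roy}
\P(U\in du\mid D=d)\propto\exp\Bigl\{\theta\sum_{j=0}^pu_jd^j\Bigr\}\nu(du).
\end{align}
Equivalently, the density of $D$ given $U$ is proportional to $h(d)e^{\theta Y_d}$ for some function $h$. This is the logit rule associated with Example \ref{ex:ri} when costs do not depend on $U$, with $\theta=1/\lambda$.

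\begin{theorem}\label{thm:poly}
In this class of structures, $\theta$ is point identified unless $U_1,\ldots,U_p$ are all constant. In every case, the average marginal effect among individuals receiving $d\in\mathcal D$ is point identified, and
\begin{align}\label{eq:ce}
\E\Bigl[\frac{\partial Y_d}{\partial d}\Bigm|D=d\Bigr]=-\frac1\theta\,\frac{\partial}{\partial d}\log\E[e^{-\theta Y}\mid D=d],
\end{align}
where the right-hand side is read as $\partial\E[Y\mid D=d]/\partial d$ if $\theta=0$.
\end{theorem}

The causal slope is the slope of a certainty equivalent of the observed outcome. The reweighting by $e^{-\theta Y}$ corresponds to the invariant likelihood ratio property of \citet{CaplinDean2013}. The contribution of the theorem is that the data also reveal $\theta$ whenever its value matters.

\section{Conclusion}
An information inequality can identify causal effects without eliminating confounding. With a continuous scalar treatment, overlap, and a bounded random intercept and slope, minimal information of any finite order leaves at most two explanations of the data. A second explanation requires a symmetry and reverses the direction of selection.

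The restriction is a substantive assumption, and Example \ref{ex:inf} shows that its finite order matters. Our argument uses analytic continuation and gives no rate of convergence, so estimation may be difficult when the order is high or the distribution is close to an exceptional one. Rates, inference, and vector-valued treatments remain open.

\appendix
\section{Auxiliary Results and Proofs}\label{app}
A tilde marks the objects belonging to a second structure. We use repeatedly that $M$ is entire, is positive at real points, and satisfies
\begin{align}\label{eq:ridge}
|M(t)|\leq M(\Re t).
\end{align}

\subsection{Auxiliary Lemmas}
The first lemma is stated so as to cover Section \ref{sec:ext} as well.

\begin{lemma}\label{lem:cont}
Consider two observationally equivalent structures of the form $Y_d=g(d)+U^\top T(d)$, with $g$ continuous and $T(d)=(1,d,\ldots,d^p)^\top$, that satisfy \eqref{eq:tilt}. Let $T,\tau,\widetilde\tau$ be real polynomial maps of degree at most $m$, and let $K(t),\widetilde K(t)\leq C(1+\|t\|^\varrho)$ for some $\varrho\in\{1,2\}$. Suppose that $p=1$, or that $\tau$ and $\widetilde\tau$ are constant multiples of $T$. Then there are real polynomials $\Delta_g$ and $q$ of degree at most $\varrho m$ such that $\widetilde g-g=\Delta_g$ on $\mathcal D$ and
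\begin{align}\label{eq:cont}
M(\tau(d)+sT(d))=e^{s\Delta_g(d)+q(d)}\,\widetilde M(\widetilde\tau(d)+sT(d))\qquad\text{for all }(s,d)\in\C^2.
\end{align}
\end{lemma}

\begin{proof}
Let $F(s,d)=M(\tau(d)+sT(d))$, and define $\widetilde F$ likewise. For every $d\in\C$, some $s\in\C$ makes $\tau(d)+sT(d)$ real. If $\tau=\theta T$, take $s=-\theta$. If $d$ is real, take $s=0$. If $p=1$ and $d$ is not real, solve
\begin{align*}
\Im s=-\Im\tau_1(d),\qquad\Re s\,\Im d+\Im s\,\Re d=-\Im\tau_2(d).
\end{align*}
Thus neither $F(\cdot,d)$ nor $\widetilde F(\cdot,d)$ vanishes identically, for any $d\in\C$.

For real $s$, the function $G_s=F(s,\cdot)/\widetilde F(s,\cdot)$ is meromorphic on $\C$ and positive on $\R$. By \eqref{eq:mgf}, observational equivalence, and continuity,
\begin{align}\label{eq:G}
G_s(d)=G_0(d)\,e^{s(\widetilde g(d)-g(d))},\qquad d\in\mathcal D.
\end{align}
Hence $G_{s+s'}G_0=G_sG_{s'}$ on $\mathcal D$, and therefore on $\C$. Fix $d_0\in\C$ and let $N(s)\in\mathbb Z$ be the order of vanishing of $G_s$ at $d_0$, negative for a pole. Then $N(s+s')+N(0)=N(s)+N(s')$. By the first paragraph, $N(s)=0$ outside a countable set. Choosing $s$, $s'$, and $s+s'$ outside that set gives $N(0)=0$. For arbitrary $s$, choosing $s'$ and $s+s'$ outside it then gives $N(s)=0$.

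Each $G_s$ is therefore entire and has no zeros. As a quotient of entire functions of order at most $\varrho m$, it has order at most $\varrho m$. Hadamard's theorem and positivity on $\R$ give $G_0=e^q$ and $G_1=e^{q+\Delta_g}$ for real polynomials of degree at most $\varrho m$. By \eqref{eq:G}, we have $\widetilde g-g=\Delta_g$, and \eqref{eq:cont} holds on $\R\times\mathcal D$. Both sides are entire, so it holds on $\C^2$.
\end{proof}

For $p=1$ and $\tau(0)=\widetilde\tau(0)=0$, define the complex lines
\begin{align*}
L_d=\{\tau(d)+sT(d):s\in\C\}=\{t\in\C^2:t_2=d\,(t_1-r(d))\},
\end{align*}
and define $\widetilde L_d$ likewise. Put $\Delta_\tau=\widetilde\tau-\tau$. If $g=\widetilde g$, then \eqref{eq:cont} says that, for every $d\in\C$,
\begin{align}
M(t)&=e^{q(d)}\,\widetilde M(t+\Delta_\tau(d))&&\text{for }t\in L_d,\label{eq:fwd}\\
\widetilde M(t)&=e^{-q(d)}\,M(t-\Delta_\tau(d))&&\text{for }t\in\widetilde L_d.\label{eq:bwd}
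\end{align}
Taking $d=0$ and $t=0$ shows that $q(0)=0$.

\begin{lemma}\label{lem:known}
In this setting, if $g=\widetilde g$ and $\tau=\widetilde\tau$, then the two structures coincide.
\end{lemma}

\begin{proof}
For real $d$, the real point $(r(d),0)$ lies on both $L_d$ and $L_0$, so \eqref{eq:fwd} gives $q(d)=q(0)=0$. Thus $M=\widetilde M$ on the image of the real map $(t_1,d)\mapsto(t_1,d(t_1-r(d)))$. Its Jacobian at $d=0$ is $t_1-r(0)$, so the image contains an open subset of $\R^2$. Hence $M=\widetilde M$ everywhere and $\nu=\widetilde\nu$. The distribution of $D$ is observed, which completes the proof.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:fact}]
Let $P_0$ be the product of the marginal distributions. Let $\mathcal L\subset L^2(P_0)$ consist of the functions $f_1(u)+f_2(d)+\tau(d)^\top u$ with $\deg\tau\leq m$ and $\tau(0)=0$. It is the orthogonal sum of the additive functions and the span of the finitely many bounded functions $(u_i-\E[U_i])(d^j-\E[D^j])$. Projection onto $\mathcal L$ therefore preserves boundedness. Since $f_{D\mid U}=\pi f_D$, it suffices to show that $\MIR(m)$ is equivalent to $\log\pi$ having the form of an element of $\mathcal L$. In any such representation, $f_1$ and $f_2$ are essentially bounded because their sum is.

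Suppose that $\MIR(m)$ holds, and let $\eta$ be the bounded residual from projecting $\log\pi$ onto $\mathcal L$. For small $|z|$, the function $\pi+z\eta$ is positive. Since $\eta\perp\mathcal L$, it is the density of an admissible pair. The derivative of $\int(\pi+z\eta)\log(\pi+z\eta)\,dP_0$ at $z=0$ must therefore vanish. This derivative equals $\int\eta\log\pi\,dP_0=\int\eta^2\,dP_0$, so $\log\pi\in\mathcal L$.

Conversely, let $\log\pi\in\mathcal L$ and consider an admissible pair with finite mutual information and density $\pi^*$. Admissibility gives $\int\pi^*\log\pi\,dP_0=I(U;D)$. Hence $I(U^*;D^*)-I(U;D)=\int\pi^*\log(\pi^*/\pi)\,dP_0\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take two distinct, observationally equivalent structures in $\mathcal S$. By Theorem \ref{thm:fact}, Lemma \ref{lem:cont} applies with $p=\varrho=1$. We prove (i) and (ii). The other claims follow from these, since three nonzero numbers cannot sum to zero in pairs.

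\medskip\noindent\textit{Step 1: the common curve and the convex hull.}
Let $H(t)=\max_{u\in\mathcal C}t^\top u$ for $t\in\R^2$. The measure $\nu$ has the same compact support as $U$, and $K$ is Lipschitz, so
\begin{align}\label{eq:growth}
R^{-1}K(Rt_R)\to H(t)\qquad\text{whenever }R\to\infty\text{ and }t_R\to t\text{ in }\R^2.
\end{align}
Letting $s\to\pm\infty$ in \eqref{eq:cont} gives
\begin{align*}
H(\pm T(d))=\pm\Delta_g(d)+\widetilde H(\pm T(d))\qquad\text{for all }d\in\R.
\end{align*}
The polynomial $\Delta_g$ thus grows at most linearly, so it is affine. Move it from $\widetilde g$ into $\widetilde U^\top T$ and apply Lemma \ref{lem:cont} to the new representation. We may then assume that $g=\widetilde g$ and that \eqref{eq:fwd}--\eqref{eq:bwd} hold. The directions $\pm T(d)$ are dense among all directions, so $H=\widetilde H$ and $\mathcal C=\widetilde{\mathcal C}$.

If $\mathcal C$ had no interior, then $u\mapsto u^\top T(d)$ would be injective on $\mathcal C$ for all but at most one $d$. The vector $U$ would be the same function of $(Y,D)$ in both structures, and they would coincide. Hence $\mathcal C$ has an interior.

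By Lemma \ref{lem:known}, $\Delta_\tau\neq0$. Let $k\geq1$ be the largest degree among $\Delta_\tau$ and $q$. Let $\beta\in\R^2$ and $c\in\R$ be their coefficients of $d^k$, which are not both zero. Since $\mathcal C$ has an interior,
\begin{align}\label{eq:w}
w(u):=\beta^\top u+c\quad\text{does not vanish identically on }\mathcal C.
\end{align}
Interchanging the two structures replaces $(\beta,c)$ by $(-\beta,-c)$. Let $l$ be the larger of the degrees of $r$ and $\widetilde r$, where constants have degree zero. Note that
\begin{align}\label{eq:rdiff}
\widetilde r(d)-r(d)=\beta_1d^k+\text{terms of lower degree}.
\end{align}

\medskip\noindent\textit{Step 2: an inequality along complex paths when $k<l$.}
Suppose that $k<l$. By \eqref{eq:rdiff}, $r$ and $\widetilde r$ both have degree $l$ and share a leading coefficient $\rho\neq0$. Interchanging the structures if necessary, assume that $\beta_1/\rho\geq0$. Let
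\begin{align*}
\Omega=\{z\in\C^2:z_1\neq0,\ \arg(z_1/\rho)\in(-\pi/2,3\pi/2)\},
\end{align*}
and define powers of $z_1/\rho$ on $\Omega$ using this argument. Put $\alpha=k/l\in(0,1)$ and $v(z)=(z_1/\rho)^\alpha$.

Let $z$ range over a compact subset of $\Omega$ and let $R\to\infty$. The condition $Rz\in L_d$ reads $z_2=dz_1-d\,r(d)/R$. By Hurwitz's theorem, it has a \emph{small root} $d=z_2/z_1+o(1)$. Substituting $d=R^{1/l}\omega$, it also reads
\begin{align}\label{eq:large}
z_1=R^{-1}r(R^{1/l}\omega)+R^{-1/l}z_2/\omega.
\end{align}
The right-hand side converges to $\rho\omega^l$ locally uniformly on $\omega\neq0$. Hence there is also a \emph{large root} $d=R^{1/l}\{(z_1/\rho)^{1/l}+o(1)\}$. The remainders are uniform in $z$ by compactness. The same statements hold for $\widetilde L_d$. At a small root, $\Delta_\tau(d)$ and $q(d)$ are bounded. At a large root,
\begin{align*}
\Delta_\tau(d)=R^\alpha\{\beta v(z)+o(1)\},\qquad q(d)=R^\alpha\{c\,v(z)+o(1)\}.
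\end{align*}

Let $\psi_R(z)=R^{-1}\log|M(Rz)|$ and $\delta=R^{\alpha-1}$, so that $\delta\to0$. Apply \eqref{eq:fwd} at $Rz$ with the large root, and then apply \eqref{eq:bwd} at the resulting point with the small root. This produces a point $z'$ for which the following holds with the upper signs:
\begin{align}\label{eq:step}
z'=z\pm\delta\beta v(z)+o(\delta),\qquad\psi_R(z)=\psi_R(z')\pm\delta c\Re v(z)+o(\delta).
\end{align}
Using the small root in \eqref{eq:fwd} and the large root in \eqref{eq:bwd} produces a point for which it holds with the lower signs. The remainders are again uniform on compact subsets of $\Omega$.

Fix $z^0\in\R^2$ and a sign. Let $\xi:[0,S]\to\C$ solve
\begin{align}\label{eq:ode}
\dot\xi=\pm v(z^0+\xi\beta),\qquad\xi(0)\in\R,\qquad z^0+\xi\beta\in\Omega\text{ throughout}.
\end{align}
Iterate \eqref{eq:step} $\lfloor S/\delta\rfloor$ times, starting from the real point $z^0+\xi(0)\beta$. Since $\psi_R$ is finite there, it is finite at every iterate. The iteration is an Euler scheme with error $o(\delta)$ per step, and $v$ is Lipschitz on a compact neighborhood of the path. By the discrete Gronwall inequality, the iterates stay in this neighborhood and converge uniformly to the path. The last iterate $z_R$ therefore tends to $z^0+\xi(S)\beta$, and the sum of the terms $\pm\delta v$ tends to $\xi(S)-\xi(0)$. By \eqref{eq:ridge},
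\begin{align*}
\psi_R(z^0+\xi(0)\beta)\leq R^{-1}K(R\Re z_R)+c\{\Re\xi(S)-\xi(0)\}+o(1).
\end{align*}
Define the convex function
\begin{align*}
\chi(x)=H(z^0+x\beta)+cx=\max_{u\in\mathcal C}\{u^\top z^0+x\,w(u)\},\qquad x\in\R.
\end{align*}
Passing to the limit by \eqref{eq:growth}, we obtain, for every solution of \eqref{eq:ode},
\begin{align}\label{eq:flow}
\chi(\xi(0))\leq\chi(\Re\xi(S)).
\end{align}

\medskip\noindent\textit{Step 3: the case $k<l$ is impossible.}
If $\beta_1=0$, take $z^0=(\rho,0)^\top$. Then \eqref{eq:ode} is $\dot\xi=\pm1$, and \eqref{eq:flow} shows that $\chi$ is constant.

If $\beta_1/\rho>0$, take $z^0=0$. The solutions of \eqref{eq:ode} are given by
\begin{align*}
\xi(\sigma)^{1-\alpha}=\xi(0)^{1-\alpha}\pm(1-\alpha)(\beta_1/\rho)^\alpha\sigma.
\end{align*}
They connect any two positive numbers in both directions, so $\chi$ is constant on $(0,\infty)$. Next, start from any $\xi(0)<0$ and take the plus sign. The argument of $\xi^{1-\alpha}$ decreases from $\pi(1-\alpha)$ toward zero, so that of $\xi$ decreases from $\pi$ toward zero. The path stays in $\Omega$, and $\Re\xi(S)>0$ for large $S$. Hence $\chi(\xi(0))\leq\chi(1)$. The convex function $\chi$ is thus bounded above on $\R$, so it is again constant.

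The limiting slopes of $\chi$ at $+\infty$ and $-\infty$ are $\max_{\mathcal C}w$ and $\min_{\mathcal C}w$. Both vanish, which contradicts \eqref{eq:w}.

\medskip\noindent\textit{Step 4: the case $k\geq l$.}
Now let $\rho$ and $\widetilde\rho$ be the coefficients of $d^k$ in $r$ and $\widetilde r$. By \eqref{eq:rdiff}, $\widetilde\rho=\rho+\beta_1$.

Suppose first that $\rho=\widetilde\rho=0$, so that $\beta_1=0$. Fix $x\in\R$, let $d\to+\infty$, and put $R=d^k$. The real point $t=(r(d)+Rx/d,\,Rx)$ lies on $L_d$, and $t/R\to(0,x)$. By \eqref{eq:fwd} and \eqref{eq:growth}, $H(0,x)=H(0,x+\beta_2)+c$. Taking $x$ large and of either sign shows that $\beta_2b+c=0$ at both the largest and the smallest value of $b$ on $\mathcal C$. This contradicts \eqref{eq:w}.

Interchanging the structures if necessary, we may therefore assume that $\rho\neq0$, which implies $k=l$. Fix $z\in\R^2$ with $z_1\neq0$. By \eqref{eq:large} and Hurwitz's theorem, the real point $Rz$ lies on a line $L_d$ with $d\in\C$ and $d^k/R\to z_1/\rho$. From \eqref{eq:fwd} and \eqref{eq:ridge},
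\begin{align*}
K(Rz)\leq\widetilde K(Rz+\Re\Delta_\tau(d))+\Re q(d).
\end{align*}
Dividing by $R$ and using \eqref{eq:growth} gives
\begin{align*}
H(z)\leq H(z+z_1\beta/\rho)+cz_1/\rho=\max_{u\in\mathcal C}z^\top\Lambda(u),\qquad\Lambda(a,b):=\bigl(a+w(a,b)/\rho,\ b\bigr).
\end{align*}
By continuity this holds for all $z\in\R^2$, so $\mathcal C\subseteq\Lambda(\mathcal C)$. The affine map $\Lambda$ has determinant $\widetilde\rho/\rho$. Comparing areas gives $|\widetilde\rho|\geq|\rho|>0$, and the same argument with the structures interchanged gives $|\rho|\geq|\widetilde\rho|$. Nested convex bodies of equal area coincide, so $\Lambda(\mathcal C)=\mathcal C$.

If $\widetilde\rho=\rho$, then $\beta_1=0$, and $\Lambda$ translates the section of $\mathcal C$ at height $b$ by $(\beta_2b+c)/\rho$. A compact interval is invariant under no nonzero translation, so $w=0$ on $\mathcal C$, contrary to \eqref{eq:w}. Hence $\widetilde\rho=-\rho$, which proves (ii). Finally, $\Lambda(a,b)=(-a+(\beta_2b+c)/\rho,\,b)$ maps every section onto itself. The midpoint of the section at height $b$ is therefore $(\beta_2b+c)/(2\rho)$, which proves (i).
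\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
The true triple $\vartheta_0$ lies in some $\Theta_{k_0}$, and $\E[Q_n(\vartheta_0)]\leq4/n$. Since the sets $\Theta_k$ are nested, $\widehat\vartheta\in\Theta_{k_0}$ and $Q_n(\widehat\vartheta)\leq n^{-1/2}$ with probability tending to one. The set $\Theta_{k_0}$ is compact under uniform convergence of $g$ and $\tau$ and weak convergence of $\nu$. The summands in $Q_n$ and in the estimator are bounded and continuous in $(\vartheta,s,v)$, so their averages converge uniformly. The limit $Q$ of $Q_n$ is continuous, and $\widehat\vartheta$ approaches its zero set in probability.

If $Q(\vartheta)=0$, then $\vartheta$ and the true distribution of $D$ reproduce the characteristic function of the bounded vector $(Y,D)$ on $[0,1]^2$, and hence everywhere. By point identification, the continuous functional $g(d)+T(d)^\top\E[\nabla K(\tau(D))]$ equals $\E[Y_d]$ at every such $\vartheta$. The result follows.
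\end{proof}

\subsection{Proofs for Section \ref{sec:ext}}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Take two distinct, observationally equivalent structures in $\mathcal S_1$. Lemma \ref{lem:cont} with $m=1$ and $\varrho=2$ gives a polynomial $q$ of degree at most two such that
\begin{align}\label{eq:lin}
K(s+\gamma d,(s+\theta)d)=\widetilde K(s+\widetilde\gamma d,(s+\widetilde\theta)d)+q(d),\qquad(s,d)\in\R^2.
\end{align}

We first exclude $\gamma=\widetilde\gamma$. In that case $\delta:=\widetilde\theta-\theta\neq0$ by Lemma \ref{lem:known}. The function $\kappa=K(-\widetilde\theta,\cdot)$ is strictly convex unless $B$ is constant. If $\gamma=0$, then $s=-\widetilde\theta$ shows that $q(d)-\kappa(-\delta d)$ is constant, while $s=-\theta$ shows that $q$ is concave. Hence $\kappa$ is affine. If $\gamma>0$, then $s=-\gamma d-\widetilde\theta$ gives
\begin{align*}
\kappa(-\gamma d^2-\delta d)=\widetilde K(-\widetilde\theta,-\gamma d^2)+q(d).
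\end{align*}
Subtracting this from the same identity at $-d$ yields
\begin{align*}
\kappa(-\gamma d^2+\delta d)-\kappa(-\gamma d^2-\delta d)=-2q'(0)d.
\end{align*}
The chords of $\kappa$ over all intervals with endpoints $-\gamma d^2\pm\delta d$ thus have the same slope. Two of these intervals are disjoint, so $\kappa$ is not strictly convex. In both cases $B$ is constant. We can then replace $\theta$ by $\widetilde\theta$ without changing the first structure, and Lemma \ref{lem:known} shows that the structures coincide, a contradiction.

Hence $\gamma\neq\widetilde\gamma$. Choose $(s_0,d_0)$ with $s_0+\theta=\gamma d_0$ and $s_0+\widetilde\theta=\widetilde\gamma d_0$. For $s=s_0+x$ and $d=d_0+z$,
\begin{align*}
u^\top(\tau(d)+sT(d))=u^\top(\tau(d_0)+s_0T(d_0))+(x+\gamma z)(a+bd_0)+xz\,b.
\end{align*}
Let $\nu^*$ be $\nu$ tilted by the first term on the right. Let $K^*(t)=\sum_{i,j}\kappa_{ij}t_1^it_2^j$ be the expansion at zero of the cumulant generating function of $(A+Bd_0,B)$ under $\nu^*$, and define $\widetilde K^*$ likewise. Then \eqref{eq:lin} becomes
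\begin{align}\label{eq:star}
K^*(x+\gamma z,xz)=\widetilde K^*(x+\widetilde\gamma z,xz)+q(d_0+z)-q(d_0).
\end{align}
For each $N\geq3$, the terms of total degree $N$ satisfy
\begin{align*}
\sum_{i+2j=N}\bigl\{\kappa_{ij}(x+\gamma z)^i-\widetilde\kappa_{ij}(x+\widetilde\gamma z)^i\bigr\}(xz)^j=0.
\end{align*}
Take the smallest $j$ with $(\kappa_{ij},\widetilde\kappa_{ij})\neq(0,0)$, if there is one, and divide by $(xz)^j$. Setting $z=0$ gives $\kappa_{ij}=\widetilde\kappa_{ij}$. Setting $x=0$ then gives $\gamma^i=\widetilde\gamma^i$, which forces $i=0$ because $\gamma$ and $\widetilde\gamma$ are distinct and nonnegative. Thus $\kappa_{ij}=0$ whenever $i\geq1$ and $i+2j\geq3$, so that
\begin{align*}
K^*(t)=\kappa_{10}t_1+\kappa_{20}t_1^2+K^*(0,t_2).
\end{align*}
Under $\nu^*$, the variable $A+Bd_0$ is therefore normal, possibly degenerate, and independent of $B$. Exponential tilting preserves these properties, so they hold conditionally on $D$. If $A+Bd_0$ were a constant $y_0$, then \eqref{eq:star} at $z=0$ would give the same constant in the second structure. Both would satisfy $B=(Y-y_0)/(D-d_0)$ and would coincide. The normal distribution is therefore nondegenerate.

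Conversely, suppose that such a $d_0$ exists. By \eqref{eq:tilt}, $A+Bd_0$ given $D=d$ is normal with mean $\mu+\gamma\sigma^2d$ and variance $\sigma^2$, for some $\mu$ and $\sigma^2>0$. For any $c\leq\gamma\sigma^2$, set $\widetilde A=A-cD$ and $\widetilde B=B+c$. Then $\widetilde A+\widetilde BD=Y$. Given $D=d$, the variable $\widetilde A+\widetilde Bd_0$ is independent of $\widetilde B$ and normal with mean $\mu+cd_0+(\gamma\sigma^2-c)d$ and variance $\sigma^2$. The new structure thus belongs to $\mathcal S_1$, with $\widetilde\gamma=\gamma-c/\sigma^2\geq0$. Its average effect is $\E[B]+c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
By \eqref{eq:roy}, $\E[e^{-\theta Y}\mid D=d]=1/\int e^{\theta Y_d}\,d\nu$. Differentiating under the integral gives \eqref{eq:ce} for $\theta\neq0$. For $\theta=0$, the formula follows from $U\indep D$. Observationally equivalent structures with the same $\theta$ therefore have the same average marginal effects.

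Now suppose that two such structures have $\delta=\widetilde\theta-\theta\neq0$. Add zero coefficients so that they have the same $p\geq1$. Lemma \ref{lem:cont} applies with $\tau=\theta T$, $m=p$, and $\varrho=1$. Since $\deg\Delta_g\leq p$, we can absorb $\Delta_g$ into $\widetilde U$ and assume that $g=\widetilde g$. With $x=s+\theta$, equation \eqref{eq:cont} becomes
\begin{align*}
\int e^{xu^\top T(d)}\,d\nu=\int e^{xu^\top T(d)+Z_d(u)}\,d\widetilde\nu,\qquad Z_d(u):=\delta u^\top T(d)+q(d)=\sum_{j=0}^p(\delta u_j+q_j)d^j,
\end{align*}
for all real $x$ and $d$, where the $q_j$ are the coefficients of $q$. The distributions of $u^\top T(d)$ under $\nu$ and $\widetilde\nu$ are thus mutually absolutely continuous, so $Z_d$ has the same range on the two supports. Taking $x=0$ and $x=-\delta$ gives
\begin{align*}
\int e^{Z_d}\,d\widetilde\nu=1=\int e^{-Z_d}\,d\nu.
\end{align*}

Suppose that, for some $j\geq1$, the function $\delta u_j+q_j$ is nonzero somewhere on the union of the supports, and take the largest such $j$. As $d\to+\infty$, $Z_d/d^j$ converges uniformly to $\delta u_j+q_j$ on both supports. By Fatou's lemma and the last display, this limit is nonpositive on the support of $\widetilde\nu$ and nonnegative on that of $\nu$. It has the same maximum and the same minimum on the two supports, so it vanishes on both, a contradiction.

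Hence $U_j=\widetilde U_j=-q_j/\delta$ for $j=1,\ldots,p$. This proves the claim about $\theta$. It also shows that, in the remaining case, $\partial Y_d/\partial d$ is the same nonrandom function in both structures.
\end{proof}

\end{document}
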